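# Proving Consistency of Collaborating Networks from Cell Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty interval is only as reliable as the distribution estimate behind it. Zhou, Li, Wu and Carlson (2021) showed that the distribution function learned by Collaborating Networks is consistent. Their proof combines bracketing entropy, a Glivenko–Cantelli theorem and M-estimation theory. We give a short, self-contained proof that needs none of these and uses no compactness of the model class. On a finite partition of the sample space, every true probability is eventually at most $1+\epsilon$ times the observed frequency. Since cross-entropy is nonnegative, this fact bounds the training loss of all models from below at once, and one scalar inequality finishes the argument. The proof treats the marginal and conditional cases together, allows approximate minimizers, and does not require predictions to stay away from $0$ and $1$.

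## 1 Introduction

Many decisions call for the whole conditional distribution of an outcome. Collaborating Networks (CN), introduced by Zhou et al. (2021), learn it through binary classification. A network $f$ proposes thresholds, and a network $g$ is trained by cross-entropy to predict whether the outcome falls below each one. The main theorem of that paper says that, for a fixed threshold distribution, $g$ converges to the true cumulative distribution function (CDF).

The theorem appears in their Section 4.1 as a general three-condition criterion for M-estimators (van der Vaart, 1998, Theorem 5.7). The criterion itself takes two lines to prove. The work lies in their Appendix A, which shows that it applies to CN. There, predictions are clipped away from $0$ and $1$, and an entropy bound for monotone functions is quoted and transferred to the loss. A uniform law of large numbers and a separation bound then follow. For the conditional case, a second entropy bound is quoted and the details are omitted.

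Here we prove the consistency of $g$ directly, without assuming uniform convergence or separation. The only probabilistic input is the ordinary law of large numbers for finitely many averages. After reviewing earlier proofs and fixing notation, we give the complete argument in Section 4.1 and apply it to networks in Section 4.2. Section 5 compares it with the alternatives. The appendices recover the original three-condition formulation and construct approximating networks.

## 2 Related Work

Without covariates, the loss of $g$ is the negative log-likelihood of current status data. Its exact minimizer over monotone functions has an explicit formula (Ayer et al., 1955). Groeneboom and Wellner (1992) prove consistency from a first-order optimality condition and Helly's selection theorem, and Schick and Yu (2000) treat more general censoring. These arguments are tailored to the exact monotone minimizer, which a trained network need not be.

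Approximate minimizers and general classes can be handled by the compactness method of Wald (1949). It covers the model class by finitely many neighborhoods and bounds the likelihood on each by an envelope. Later developments include Pfanzagl (1988), Chafaï and Concordet (2007), and Royset and Wets (2020).

Another family of proofs bounds the Hellinger distance by an empirical process. That process is controlled through entropy (van de Geer, 1993; Wong and Shen, 1995) or through preservation theorems for Glivenko–Cantelli classes (van der Vaart and Wellner, 2000). Recent treatments of deep logistic regression (Yara and Terada, 2024) and monotone binary regression (Kieffer and Rohde, 2025) also rely on bracketing entropy.

The work closest to ours partitions the sample space. Controlling a class through its mean oscillation goes back at least to Billingsley and Topsøe (1967). Xu and Mannor (2012) derive generalization bounds from cell frequencies, and Kawaguchi et al. (2022) sharpen them using one-sided deviations with nonnegative weights. Those bounds involve the size and oscillation of the loss, both of which can be infinite for cross-entropy. That nonnegative averages are easier to bound from below than to approximate is a theme of Mendelson (2015).

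We borrow the partition, the use of nonnegativity and the likelihood envelope from these works, and our scalar inequality is a standard bound of Pinsker type. Our contribution is to combine them into one deterministic inequality, Proposition 2, from which consistency is immediate. We have not seen this argument elsewhere. We claim a simpler proof, rather than a conclusion beyond the reach of the methods above.

## 3 Preliminaries

### 3.1 Notation

Let $X\in\mathbb R^p$ be the features and $Y\in\mathbb R$ the outcome. The marginal case is $p=0$. The threshold $Z$ is independent of $Y$ given $X$. It may be uniform on an interval, as in the appendix of Zhou et al., or equal to $f(q,X)$ for a fixed $f$ and an independent percentile $q$. Put

$$
W=(Z,X),\qquad D=1_{\{Y\le Z\}},\qquad g_0(z,x)=\mathbb P(Y\le z\mid X=x).
$$

Then $\mathbb E[D\mid W]=g_0(W)$, which is all that Section 4.1 uses about the model. The variable $W$ has an arbitrary law $\mu$ on a Borel set $\mathcal W\subset\mathbb R^{1+p}$. We write $P$ for the law of $(W,D)$, and $P_n$ for the empirical law of $n$ independent copies $(W_i,D_i)$.

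The cross-entropy is $\ell(b,a)=-b\log a-(1-b)\log(1-a)\in[0,\infty]$, with the convention $0\cdot\infty=0$ throughout. For a Borel function $g:\mathcal W\to[0,1]$, define

$$
L_n(g)=\frac1n\sum_{i=1}^n\ell(D_i,g(W_i)),\qquad
L(g)=\mathbb E\,\ell(D,g(W)),\qquad
d^2(g,g_0)=\int(g-g_0)^2\,d\mu .
$$

In the notation of Zhou et al., $M_n=-L_n$ and $M=-L$. The distance $d$ is the one in their appendix, and it dominates the $L_1(\mu)$ distance. Since $L(g_0)$ is an average of binary entropies, $L(g_0)\le\log2$.

### 3.2 Model Classes

The model class $\Delta$ is either of the following.

- **Monotone class.** Here $p=0$, and $\Delta$ consists of all nondecreasing $g:\mathcal W\to[0,1]$.
- **Smooth class.** Here $p$ is arbitrary, and $\Delta$ consists of all $g:\mathcal W\to[0,1]$ with $|g(w)-g(w')|\le\kappa(\|w-w'\|_\infty)$. The modulus $\kappa$ is fixed and nondecreasing, and $\kappa(r)\to0$ as $r\to0$.

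These contain the classes of Zhou et al. Their marginal class is the monotone class on an interval, with values clipped to $[\phi_1^*,1-\phi_2^*]$. Their conditional class lies in a Lipschitz or $\alpha$-Hölder ball on a bounded convex set. Such a ball has modulus $\kappa(r)=Kr^{\min(\alpha,1)}$, by definition if $\alpha\le1$ and by the mean value theorem if $\alpha>1$.

## 4 Consistency of Function Learning

Let $\mathcal A$ be a finite partition of $\mathcal W$ into nonempty Borel sets, called cells. Given $g$, let $\overline g$ and $\underline g$ be the step functions equal to $\sup_A g$ and $\inf_A g$ on each cell $A$. The mean oscillation of $g$ is

$$
\omega(g)=\int(\overline g-\underline g)\,d\mu .
$$

The idea is to score $g$ generously: let it predict $\overline g$ when $D=1$ and $\underline g$ when $D=0$. The resulting loss depends on the sample only through finitely many frequencies. The probabilities assigned to the two labels now sum to $1+\overline g-\underline g$, and this excess costs only $\omega(g)$ in the usual lower bound for cross-entropy.

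### 4.1 Theoretical Results

We first choose one partition that serves the whole class.

**Proposition 1.** *For every $\epsilon>0$, there is a finite partition on which $\omega(g)\le\epsilon$ for all $g\in\Delta$.*

*Proof.* For the monotone class, take an integer $k\ge1/\epsilon$. For $1\le j<k$, choose a quantile $t_j$ with $\mathbb P(Z<t_j)\le j/k\le\mathbb P(Z\le t_j)$. Partition $\mathcal W$ by the singletons $\{t_j\}$ and the open intervals that remain. Each interval has mass at most $1/k$. A nondecreasing $g$ has no oscillation on a singleton, and its oscillations on the intervals sum to at most $1$. Hence $\omega(g)\le1/k$.

For the smooth class, take a cube of mass at least $1-\epsilon/2$ and an $r>0$ with $\kappa(r)\le\epsilon/2$. Split the part of $\mathcal W$ inside the cube into finitely many cells of diameter at most $r$, and let the rest form one cell. Then $\omega(g)\le\epsilon/2+\epsilon/2$. ∎

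The next statement is deterministic and does not involve the model class.

**Proposition 2.** *Suppose that, for some $0<\rho<\infty$,*

$$
P(S)\le\rho\,P_n(S)\qquad\text{for all }S=A\times\{b\},\quad A\in\mathcal A,\ b\in\{0,1\}. \tag{1}
$$

*Then every Borel function $g:\mathcal W\to[0,1]$ satisfies*

$$
\tfrac12\,d^2(g,g_0)\le\rho\,L_n(g)-L(g_0)+\omega(g). \tag{2}
$$

*Proof.* Let $h(w,b)=-b\log\overline g(w)-(1-b)\log(1-\underline g(w))$. Then $0\le h(w,b)\le\ell(b,g(w))$, and $h$ has a constant value $h_S\in[0,\infty]$ on each set $S$ in (1). Therefore

$$
\mathbb E\,h(W,D)=\sum_S P(S)\,h_S\le\rho\sum_S P_n(S)\,h_S\le\rho\,L_n(g). \tag{3}
$$

Next, for $s,t\in[0,1]$,

$$
s\log\frac st\ge s-t+\tfrac12(t-s)^2. \tag{4}
$$

Indeed, if $s,t>0$, then $s\log(s/t)-s+t=\int_s^t\frac{r-s}{r}\,dr\ge\frac12(t-s)^2$, because $1/r\ge1$ between $s$ and $t$. If $s=0$, then (4) reads $0\ge-t+t^2/2$. If $t=0<s$, its left side is infinite.

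Condition on $W$, and apply (4) to the pairs $(g_0,\overline g)$ and $(1-g_0,1-\underline g)$:

$$
\begin{aligned}
\mathbb E\,h(W,D)-L(g_0)
&=\int\Big[g_0\log\frac{g_0}{\overline g}+(1-g_0)\log\frac{1-g_0}{1-\underline g}\Big]\,d\mu\\
&\ge\int\Big[\underline g-\overline g+\tfrac12(\overline g-g_0)^2+\tfrac12(\underline g-g_0)^2\Big]\,d\mu\\
&\ge-\omega(g)+\tfrac12\,d^2(g,g_0).
\end{aligned}
$$

The last step holds because $g$ lies between $\underline g$ and $\overline g$, so at each point one of them is at least as far from $g_0$ as $g$ is. Together with (3), this gives (2). ∎

Consistency now follows from the law of large numbers.

**Theorem 3.** *Let $\Delta$ be the monotone or the smooth class, and let $\hat g_n\in\Delta$ satisfy*

$$
L_n(\hat g_n)\le L_n(g_0)+\eta_n. \tag{5}
$$

*If $\eta_n\to0$ in probability, then $d(\hat g_n,g_0)\to0$ in probability. If $\eta_n\to0$ almost surely, the convergence is almost sure.*

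*Proof.* Fix $\epsilon\in(0,1]$ and take the partition of Proposition 1. Let $E_n$ be the event that (1) holds with $\rho=1+\epsilon$ and that $L_n(g_0)\le L(g_0)+\epsilon$. Condition (1) is automatic for sets with $P(S)=0$. Apply the strong law of large numbers to the finitely many other frequencies $P_n(S)$ and to $L_n(g_0)$. It shows that, almost surely, $E_n$ holds for all large $n$. In particular, $\mathbb P(E_n)\to1$.

On $E_n\cap\{\eta_n\le\epsilon\}$, Proposition 2 gives

$$
\tfrac12\,d^2(\hat g_n,g_0)\le(1+\epsilon)\big(L(g_0)+2\epsilon\big)-L(g_0)+\epsilon\le6\epsilon .
$$

Taking $\epsilon=1,\frac12,\frac13,\dots$ proves both claims. ∎

Condition (5) is the third condition of Zhou et al., which says that training succeeds. If $d(\hat g_n,g_0)$ is not measurable, the same proof gives convergence in outer probability.

### 4.2 Minimizing over Networks

If the networks can represent $g_0$, as the main text of Zhou et al. assumes, every approximate minimizer satisfies (5). Their appendix also allows networks that only approximate $g_0$, on a domain where $g_0$ is bounded away from $0$ and $1$. As they do, we compare the estimator with an approximating network.

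**Corollary 4.** *Let $\mathcal N_n\subset\Delta$ be classes of networks, and let $\hat g_n\in\mathcal N_n$ satisfy $L_n(\hat g_n)\le\inf_{\mathcal N_n}L_n+o_P(1)$. Suppose that $\phi\le g_0\le1-\phi$ for some $\phi>0$, and that there are $g_n\in\mathcal N_n$ with $\|g_n-g_0\|_\infty\to0$. Then $d(\hat g_n,g_0)\to0$ in probability.*

*Proof.* Put $a_n=\|g_n-g_0\|_\infty/\phi$. Then $g_n\ge(1-a_n)g_0$ and $1-g_n\ge(1-a_n)(1-g_0)$. Once $a_n<1$, this gives $L_n(g_n)\le L_n(g_0)-\log(1-a_n)$. Thus (5) holds with $\eta_n=o_P(1)$. ∎

Appendix B constructs such networks $g_n$, both with and without covariates.

## 5 Comparisons

### 5.1 Ingredients of the Proofs

Every consistency proof must deal with the dependence of $\hat g_n$ on the sample. Table 1 lists how each approach does so.

**Table 1.** Ingredients used beyond the ordinary law of large numbers.

| Approach | Treatment of the random $\hat g_n$ | Remaining steps | Needs clipping |
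|---|---|---|---|
| Zhou et al. | Entropy bounds, brackets for the loss, Glivenko–Cantelli theorem | Separation, M-estimator criterion | Yes |
| Wald | Compact topology on $\Delta$, semicontinuity, finite subcover | Limits of envelopes, separation | No |
| Groeneboom–Wellner (exact monotone minimizer) | Helly subsequences | Optimality condition, truncation, identification of the limit | No |
| van de Geer | Entropy, uniform law for transformed likelihood ratios | Hellinger inequality | No |
| Section 4.1 | One partition and the finite sum (3) | Scalar inequality (4) | No |

The first approach can be shortened by standard means. For a clipped smooth class on a bounded domain, the Arzelà–Ascoli theorem supplies a finite net. For a clipped monotone class, integration by parts reduces uniform convergence to the classical Glivenko–Cantelli theorem. However, the usual proofs of those two theorems already contain partitions like those of Proposition 1. One must then still pass to the loss, prove separation and apply the criterion. Section 4.1 goes from the partition to the conclusion through (3) and (4) alone.

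The pairs $(\underline g,\overline g)$ are brackets, but we never round or count them. They form an infinite family with unbounded losses, and (1) handles the whole family at once.

### 5.2 A Case Where Uniform Convergence Fails

The proof does not establish uniform convergence of $L_n$ implicitly, since Theorem 3 applies where that property is false. Let $Y$ and $Z$ be independent and uniform on $[0,1]$, so that $g_0(z)=z$, and set

$$
\hat g_n(z)=z\,1_{\{z\ge\min_{i\le n}Z_i\}}.
$$

This function is nondecreasing and satisfies (5) with $\eta_n=0$. Its training loss is almost surely finite. Yet $L(\hat g_n)=\infty$, because it assigns probability zero to outcomes of positive probability. Even the convergence $L(\hat g_n)\to L(g_0)$ therefore fails. Such divergence is a known feature of cross-entropy (Bos and Schmidt-Hieber, 2022). It does no harm here, because $L(g)$ never appears in Proposition 2.

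## 6 Discussion and Conclusion

The consistency of the CDF network rests on three elementary facts: the models oscillate little on a common finite partition, cell frequencies converge, and cross-entropy is nonnegative and satisfies (4). The same argument covers the conditional case, for which the original paper omits the details.

As in Zhou et al., the threshold distribution is fixed and the optimizer is assumed to reach a near-minimum. We do not analyze the alternating updates of $f$ and $g$, derive rates, or revisit their separate results on the auxiliary network $f$.

## Appendix A. The Three-Condition Formulation

Section 4 does not use this appendix. We include it so that the theorem is also proved in its original form. Assume $g_0\in\Delta$, and consider the following conditions.

1. $R_n=\sup_{g\in\Delta}|M_n(g)-M(g)|\to0$ in probability.
2. For each $\epsilon>0$, the gap $\gamma_\epsilon=M(g_0)-\sup_{g\in\Delta:\,d(g,g_0)>\epsilon}M(g)$ is positive.
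3. $M_n(\hat g_n)\ge M_n(g_0)-\eta_n$, where $\eta_n=o_P(1)$.

**The conditions imply consistency.** This is the standard argument (van der Vaart, 1998), valid for any class, objective and distance. Condition 3 gives $M(g_0)-M(\hat g_n)\le2R_n+\eta_n$. Hence

$$
\mathbb P\big(d(\hat g_n,g_0)>\epsilon\big)\le\mathbb P(2R_n+\eta_n\ge\gamma_\epsilon)\to0 .
$$

**The conditions hold for the clipped classes.** Restrict either class of Section 3.2 to functions with values in $[\phi,1-\phi]$, where $\phi>0$. Condition 3 was verified in Section 4.2. Applying (4) to $(g_0,g)$ and $(1-g_0,1-g)$ gives $L(g)-L(g_0)\ge d^2(g,g_0)$, which implies condition 2.

For condition 1, take the partition of Proposition 1. On $S=A\times\{b\}$, the loss of $g$ lies between two constants in $[0,\log(1/\phi)]$ that differ by at most $(\sup_Ag-\inf_Ag)/\phi$. Bounding $L_n(g)$ and $L(g)$ by the corresponding upper and lower sums yields

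$$
R_n\le\frac\epsilon\phi+\log\frac1\phi\,\sum_S|P_n(S)-P(S)| .
$$

The sum tends to zero almost surely, and $\epsilon$ is arbitrary.

## Appendix B. Construction of Approximating Networks

### B.1 Marginal Case

This construction is due to Zhou et al. Let $\mathcal W=[a,b]$, let $g_0'$ be continuous and at least $c>0$, and let the range of $g_0$ lie in $(\phi_1^*,1-\phi_2^*)$.

We use the universal approximation theorem in the following form (Leshno et al., 1993). If $\sigma:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then finite linear combinations of the functions $z\mapsto\sigma(vz+\theta)$, with $v,\theta\in\mathbb R$, are uniformly dense in $C[a,b]$.

Choose such combinations $s_n\to g_0'$, perturbing them if necessary so that every $v$ is nonzero. Set

$$
g_n(z)=g_0(a)+\int_a^z s_n(t)\,dt .
$$

This is a network with one hidden layer, whose activation is an antiderivative of $\sigma$. It converges uniformly to $g_0$. For large $n$ we have $s_n>0$, so $g_n$ is increasing, and its values lie in $[\phi_1^*,1-\phi_2^*]$. Thus $g_n$ belongs to the network class of Zhou et al.

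### B.2 Conditional Case

Let $\mathcal W$ be bounded, and let $g_0$ have modulus $\kappa(t)=Kt^\beta$ with $0<\beta\le1$. By Section 3.2, this covers every Hölder exponent. We use the extension formula of McShane (1934).

Fix $r>0$ and a finite $r$-net $w_1,\dots,w_m\in\mathcal W$. Let $\chi$ interpolate $\kappa$ linearly at the multiples of $r$. Then $\chi$ is nondecreasing and concave with $\chi(0)=0$, so it is subadditive. Also, $\kappa-\kappa(r)\le\chi\le\kappa$. Define

$$
g^{(r)}(w)=\min\Big\{\sup g_0,\ \min_{j\le m}\big[g_0(w_j)+\chi(\|w-w_j\|_\infty)\big]\Big\}.
$$

On the bounded set $\mathcal W$, this function is built from affine maps by finitely many compositions, maxima and minima. It is therefore a ReLU network. Its values lie in $[\inf g_0,\sup g_0]$, and it has modulus $\kappa$ because $\chi$ is nondecreasing, subadditive and at most $\kappa$. So it belongs to the smooth class and respects any clipping that $g_0$ does.

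Every term in the minimum is at least $g_0(w)-\kappa(r)$. The term for a net point within distance $r$ of $w$ is at most $g_0(w)+2\kappa(r)$. Hence $\|g^{(r)}-g_0\|_\infty\le2\kappa(r)$, and we may take $g_n=g^{(1/n)}$.

## References

M. Ayer, H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman. An empirical distribution function for sampling with incomplete information. *Annals of Mathematical Statistics*, 26, 1955.

P. Billingsley and F. Topsøe. Uniformity in weak convergence. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 7, 1967.

T. Bos and J. Schmidt-Hieber. Convergence rates of deep ReLU networks for multiclass classification. *Electronic Journal of Statistics*, 16, 2022.

D. Chafaï and D. Concordet. On the strong consistency of asymptotic M-estimators. *Journal of Statistical Planning and Inference*, 137, 2007.

P. Groeneboom and J. A. Wellner. *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, 1992.

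K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *International Conference on Machine Learning*, 2022.

D. Kieffer and A. Rohde. The weak-feature-impact phase transition of the NPMLE in monotone binary regression. arXiv:2504.09564, 2025.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

J. Pfanzagl. Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *Journal of Statistical Planning and Inference*, 19, 1988.

J. O. Royset and R. J-B Wets. Variational analysis of constrained M-estimators. *Annals of Statistics*, 48, 2020.

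A. Schick and Q. Yu. Consistency of the GMLE with mixed case interval-censored data. *Scandinavian Journal of Statistics*, 27, 2000.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21, 1993.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and J. A. Wellner. Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*. Birkhäuser, 2000.

A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20, 1949.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 1995.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86, 2012.

A. Yara and Y. Terada. Nonparametric logistic regression with deep learning. arXiv:2401.12482, 2024.

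T. Zhou, Y. Li, Y. Wu, and D. Carlson. Estimating uncertainty intervals from collaborating networks. *Journal of Machine Learning Research*, 22, 2021. arXiv:2002.05212.
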